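# Uniform Sparse Approximation in High-Dimensional Product Bases in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed sensing recovers every polynomial of weighted sparsity $r$ in $M$ variables from about $r$ point values. When the importance of the variables is unknown, its standard decoders search an index set of superpolynomial size. We prove that this search can be avoided. For every bounded orthonormal product system with $N$ functions per variable and interaction order $k$, we construct a nonadaptive random set of $r\,(k+\log(MNr))^{O(1)}$ points and a polynomial-time decoder. With high probability, the decoder satisfies the $\ell^2/\ell^1$ error bound of compressed sensing for all functions in the span simultaneously. Arbitrary noise is amplified by at most $O((k+\log(MNr))^3)$. For Legendre polynomials this means $r\operatorname{polylog}(Mr)$ samples and $Mr^3\operatorname{polylog}(Mr)$ operations per bit of accuracy. The best previous uniform polynomial-time result for general product systems needs a number of samples cubic in the sparsity. Under standard level error and work assumptions, we obtain a polynomial-time multilevel method for parametric PDEs whose solver work overhead is independent of the level and polylogarithmic in $M$. The sample points are correlated by design, and the power of the logarithm is large.

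## 1. Introduction

A surrogate for a high-dimensional parametric model has two costs: evaluating the model and fitting the surrogate. For sparse polynomial surrogates, the known guarantees keep one of these small at the expense of the other. This work gives a method whose sample size is nearly linear in the sparsity and whose running time is polynomial in the sparsity and the dimension.

### 1.1. Motivation

Eigel, Trunschke and Wrischnig [12] show that a quantity of interest (QoI) of a parametric PDE can be approximated at the price of boundedly many solves on the finest mesh. Their assumption (A3) asks for a quasi-optimal fit in a model class from few samples. They verify it for an exact least squares minimiser over weighted sparse Legendre expansions.

If a summable anisotropic weight sequence is known, the admissible indices can be enumerated. Without this knowledge, the natural weights are $\omega_\nu^2=\prod_m(2\nu_m+1)$, which also appear in the experiments of [12]. At sparsity $r$, at least $\binom{M}{\lfloor\log_3r\rfloor}$ indices are then admissible. The sparse alternating least squares algorithm (SALS) of [20] avoids enumerating them by sweeping over the cores of a sparse tensor train. It is the algorithm used in [12], but neither paper proves that it attains the error of the minimiser.

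We ask whether any polynomial-time method can attain the guarantees of compressed sensing at essentially the same sample size. The answer is yes, up to logarithmic factors, if the method may choose its sample points in advance.

### 1.2. Related work and contributions

Weighted $\ell^1$-minimisation needs $r\operatorname{polylog}(Mr)$ samples [9, 19]. It gives the $L^2$ rate $r^{1/2-1/p}$ under weighted $\ell^p$-summability and has single-level and multilevel versions for PDEs [4, 18]. Its cost grows with the size of the index set. The algorithms of [1] have quasi-polynomial cost in high dimensions, and that work points to sublinear-time algorithms as a possible remedy. Smaller index sets suffice for the classes studied in [2], but they are still enumerated.

Dimension-incremental methods find the support one group of variables at a time [10, 11, 15, 17]. The closest result we know is that of Choi, Iwen and Volkmer [11, Theorem 1], which is also uniform over all functions. The table compares it with Theorem 1 below. Here $s$ is the number of terms, $B$ bounds the univariate basis functions, and the first of these is constant. The vector $\hat q$ contains the remaining coefficients and $e$ is the noise. Powers of $k$ and of logarithms are omitted, and they are smaller in [11].

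| | Samples | Operations | $L^2$ error |
|---|---|---|---|
| [11] | $s^3MB^{4k}$ | $(s^5+s^3N)M^2B^{4k}$ | $\sqrt s\,\lVert\hat q\rVert_2+\lVert\hat q\rVert_1+\sqrt s\,\lVert e\rVert_\infty$ |
| Theorem 1, $r=sB^{2k}$ | $sB^{2k}$ | $s^2NMB^{4k}$ | $\lVert\hat q\rVert_2+\lVert\hat q\rVert_1/\sqrt s+\lVert e\rVert_\infty$ |

More is known for characters of abelian groups. There are uniform sparse Fourier transforms with quadratically many samples [14], uniform $\ell^1/\ell^1$ Walsh transforms with nearly linearly many [7], and $\ell^2/\ell^2$ transforms for individual signals in every dimension [8]. A general product system has no such group structure.

Our contributions are the following.

1. **Uniform recovery in polynomial time.** Theorem 1 holds for every bounded orthonormal product system. It gives the $\ell^2/\ell^1$ bound with an absolute constant and tolerates adversarial noise.
2. **Optimal rates.** Theorem 3 attains the optimal worst-case rate, up to logarithms, on the whole weighted $\ell^p$-ball of Legendre expansions for $0<p<1$. It uses no information about the anisotropy.
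3. **A computable multilevel method.** Under the level error and work assumptions of [12], Theorem 4 gives a level-independent overhead for a polynomial-time algorithm, in place of an exact minimiser.

Several ingredients are borrowed. The search over prefixes goes back to Goldreich–Levin and Kushilevitz–Mansour [16]. The outer iteration is hard thresholding [3] with a support identification step, as in [11]. Treating all dyadic scales at once is familiar from [13], and recursion with a reduced sparsity budget appears in [5]. The only deep external result we use is a concentration inequality from [6].

The new step addresses functions chosen after the sample points. Such a function can be abnormally large on the sampled slices, and this hides its support. We show that the abnormal part is always sparser than the function itself, so that a recursive call can remove it.

These are complexity results. The logarithmic factors are too large for practical use, and we make no claim about the convergence of SALS.

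## 2. Setting

Let $(U,\mu)$ be the product of probability spaces $(U_m,\mu_m)$, $m\in[M]$. For each $m$, let $L_{m,0},\dots,L_{m,N-1}$ be real orthonormal functions on $U_m$, and fix finite weights $\omega_{m,n}\ge\sup|L_{m,n}|$. Then $\omega_{m,n}\ge1$. For an integer $k\ge1$, set
$$
\Lambda:=\{\nu\in\{0,\dots,N-1\}^M:\ \nu\text{ has at most }k\text{ nonzero entries}\},
$$
$$
L_\nu(y):=\prod_mL_{m,\nu_m}(y_m),\qquad \omega_\nu:=\prod_m\omega_{m,\nu_m},\qquad |S|_\omega:=\sum_{\nu\in S}\omega_\nu^2 .
$$
We call $|S|_\omega$ the *weight* of $S$. Let $\mathcal V$ be the span of $\{L_\nu\}_{\nu\in\Lambda}$. We write $\hat q_\nu$ for the coefficients of $q$, $\|q\|$ for its $L^2$-norm, and $\|q\|_{1,\omega}:=\sum_\nu\omega_\nu|\hat q_\nu|$. The model class is
$$
\mathcal M_r:=\{h\in\mathcal V:\ |\operatorname{supp}\hat h|_\omega\le r\}.
$$
For Legendre polynomials with $N\ge r$ and $k\ge\log_3r$, this is the sparse tensor train class $\mathcal M^1_{\infty,r,\omega}$ of [12].

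An *operation* is an arithmetic operation, a comparison, or the evaluation of one product of univariate basis functions or of its weight. The work bound involves
$$
N_r:=M+\#\{(m,n):\ n\ge1,\ \omega_{m,n}^2\le r\}\le MN .
$$

**Theorem 1.** *There are absolute constants $\lambda_0,C\in\mathbb N$ with the following property. Let $r\ge1$, $\varepsilon\in(0,1)$ and*
$$
\lambda:=\lambda_0+k+\lceil\log_2(MNr/\varepsilon)\rceil .
$$
*Section 4.2 defines $n\le\lambda^{54}r$ random points $y_1,\dots,y_n$, each with law $\mu$, deterministic numbers $w_i\ge0$ with $\sum_iw_i\le1$, and a decoder. With probability at least $1-\varepsilon$, the following holds simultaneously for all $h\in\mathcal M_r$, $q\in\mathcal V$, $e\in\mathbb R^n$ and $K\in\mathbb N$.*

*From the data $b_i=h(y_i)+q(y_i)+e_i$, the decoder computes in $K$ sweeps a function $v\in\mathcal M_{2r}$ with*
$$
\|h-v\|\le2^{-K}\|h\|+5\Big(\|q\|+\frac{\|q\|_{1,\omega}}{\sqrt r}\Big)+\lambda^3\Big(\sum_iw_ie_i^2\Big)^{1/2}. \tag{1}
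$$
*It uses at most $KN_rr^2\lambda^C$ operations and needs no bound on $h$, $q$ or $e$.*

**Remark 2.** The usual guarantees follow from (1).

(a) Let $f\in\mathcal V$ and $\tau:=\min_{h\in\mathcal M_{r/2}}\|f-h\|_{1,\omega}$. Add to the support of a minimiser all other indices with $|\hat f_\nu|>2\tau\omega_\nu/r$. These have weight at most $r/2$, and the remainder $q$ satisfies $\|q\|^2\le2\tau^2/r$. Hence
$$
\|f-v\|\le2^{-K}\|f\|+14\,\tau/\sqrt r+\lambda^3\max_i|e_i| .
$$

(b) Taking $q=0$ shows that exact samples of any bounded measurable $f$ give
$$
\|f-v\|\le2^{-K}\|f\|+(2+\lambda^3)\inf_{h\in\mathcal M_r}\sup_U|f-h| .
$$
This is the estimate in (A3) of [12], with $2+\lambda^3$ in place of a constant and with an iteration error.

(c) For a fixed $f\in L^2(\mu)$, Markov's inequality gives
$$
\|f-v\|\le2^{-K}\|f\|+(1+2\lambda^3)\min_{h\in\mathcal M_r}\|f-h\|
$$
with probability at least $3/4-\varepsilon$.

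The points in Theorem 1 are not independent. With independent points, the Walsh system with $r=1$ and $k\approx\log M$ would contain the sparse parity problem with noise rate $1/\operatorname{polylog}M$. No polynomial-time algorithm is known for that problem.

## 3. Work estimates for single-level and multilevel methods

In this section, $\mu$ is the uniform measure on $[-1,1]^M$, the $L_\nu$ are the normalised Legendre polynomials, and $\omega_\nu^2=\prod_m(2\nu_m+1)$. For $p\in(0,1)$, let $\mathcal S$ be the space of Legendre series with
$$
\|z\|_{\mathcal S}:=\Big(\sum_{\nu\in\mathbb N_0^M}\omega_\nu^{2-p}|\hat z_\nu|^p\Big)^{1/p}<\infty .
$$
These series converge absolutely and uniformly. Since our weights are minimal, $\mathcal S$ contains the regularity spaces of [12]. Set $\beta:=2p/(2-p)$, so that $1/\beta=1/p-1/2$.

### 3.1. Single-level approximation

**Theorem 3.** *Let $r\ge1$ and $\varepsilon\in(0,1)$. There is a random design of at most $C_pr\log^{54}(2Mr/\varepsilon)$ points and a decoder $D_{r,\varepsilon}$ such that, with probability at least $1-\varepsilon$,*
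$$
\|z-D_{r,\varepsilon}z\|\le C_p\,r^{-1/\beta}\|z\|_{\mathcal S}\qquad\text{for all }z\in\mathcal S .
$$
*The decoder uses at most $C_pMr^3\log^{C}(2Mr/\varepsilon)$ arithmetic operations and comparisons. Here $C$ is absolute and $C_p$ depends only on $p$.*

*Conversely, if $M\ge2n$, every method based on $n$ fixed points has worst-case error at least $6^{-1/p}n^{-1/\beta}$ on the unit ball of $\mathcal S$.*

*Proof.* Apply Theorem 1 with
$$
N:=\lceil(2Mr/\varepsilon)^{1/(1-p)}\rceil,\qquad k:=\lceil\log_3N\rceil,\qquad K:=\lceil p^{-1}\log_2(2r)\rceil .
$$
Then $\lambda\le C_p\log(2Mr/\varepsilon)$, $N_r\le Mr$, and $\Lambda$ contains all $\nu$ with $\omega_\nu^2\le N$. After tabulating $nN_r$ univariate values, each product costs at most $k$ multiplications. This gives the sample and work bounds.

Since (1) is homogeneous, assume $\|z\|_{\mathcal S}=1$. The ratios $t_\nu:=|\hat z_\nu|/\omega_\nu$ satisfy $\sum_\nu\omega_\nu^2t_\nu^p=1$, so $t_\nu\le\omega_\nu^{-2/p}\le1$ and $\|z\|\le1$. Let $h$ consist of the terms with $t_\nu>r^{-1/p}$. Their weight is at most $r$, so $h\in\mathcal M_r$. Let $q$ consist of the other terms in $\Lambda$. Then
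$$
\|q\|^2\le r^{1-2/p},\qquad \|q\|_{1,\omega}\le r^{1-1/p},\qquad \sup|z-h-q|\le N^{1-1/p}\le(2Mr/\varepsilon)^{-1/p}.
$$
Treat $z-h-q$ as noise. As $\lambda^3\le C_p(2Mr/\varepsilon)^{1/2}$, the error bound follows from (1).

For the converse, consider the polytope of all $c\in[-1,1]^{2n}$ for which $z_c(y):=\sqrt3\sum_{m\le2n}c_my_m$ vanishes at the $n$ points. A vertex has at least $n$ entries of modulus one. For such a vertex, $\|z_c\|\ge\sqrt n$ and $\|z_c\|_{\mathcal S}\le(6n)^{1/p}$, while $z_c$ and $-z_c$ produce the same data. ∎

### 3.2. Multilevel approximation

Let $g$ be a QoI of a parametric PDE, let $g_l$ be its discretisation on level $l$, and set $g_0:=0$. We keep the two assumptions of [12] that concern the PDE, with their labels and with the present $\mathcal S$ and $\beta$.

- **(A1)** There are $A,\alpha>0$ with $\|g-g_l\|_{\mathcal S}\le A2^{-\alpha l}$ for all $l\ge0$.
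- **(A4)** One evaluation of $g_l$ costs $\tau_l\asymp2^{\delta l}$, where $\delta>\alpha\beta$.

Choose $\alpha'\in(\alpha,\delta/\beta)$ and define
$$
\tilde g_L:=\sum_{l=1}^LD_{r_l,\varepsilon_l}(g_l-g_{l-1}),\qquad r_l:=2^{\alpha'\beta(L-l)},\qquad \varepsilon_l:=2^{-(L-l+1)}\varepsilon .
$$

**Theorem 4.** *Assume (A1) and (A4). With probability at least $1-\varepsilon$, the bound $\|g-\tilde g_L\|\lesssim A2^{-\alpha L}$ holds for all $g,(g_l)$ satisfying (A1). The total cost of the PDE solves is*
$$
\lesssim\tau_L\log^{54}(2M/\varepsilon),
$$
*and decoding takes $\lesssim M2^{3\alpha'\beta L}(L+\log(2M/\varepsilon))^{C}$ arithmetic operations and comparisons. The implied constants depend only on $p,\alpha,\alpha',\delta$ and the constants in (A4).*

*Proof.* We use the telescoping argument of [12]. Since $\sum_l\varepsilon_l\le\varepsilon$, Theorem 3 holds on all levels with probability at least $1-\varepsilon$. By (A1) and the quasi-triangle inequality, $\|g_l-g_{l-1}\|_{\mathcal S}\lesssim A2^{-\alpha l}$. With $j=L-l$, we obtain
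$$
\|g-\tilde g_L\|\lesssim A2^{-\alpha L}+\sum_{l=1}^Lr_l^{-1/\beta}A2^{-\alpha l}\lesssim A2^{-\alpha L}\sum_{j\ge0}2^{-(\alpha'-\alpha)j}.
$$
The solves cost at most a constant times
$$
\sum_{l=1}^Lr_l\log^{54}(2Mr_l/\varepsilon_l)\,\tau_l\lesssim\tau_L\log^{54}(2M/\varepsilon)\sum_{j\ge0}(1+j)^{54}2^{-(\delta-\alpha'\beta)j}.
$$
Both series converge. Summing the operation counts of Theorem 3 gives the last claim. ∎

**Remark 5.** Assumption (A1) follows from holomorphy, as in [12, Appendix B]. Let $z$ be holomorphic and bounded by one on a polydisc with radii $\rho_m\ge\rho_0>1$. The integral $\int y^jL_\nu\,d\mu$ has modulus at most one and vanishes unless $j-\nu\in(2\mathbb N_0)^M$. Cauchy's estimate therefore gives
$$
|\hat z_\nu|\le\rho^{-\nu}\prod_m(1-\rho_m^{-2})^{-1}.
$$
Summing over $\nu$ bounds $\|z\|_{\mathcal S}$ in terms of $p$, $\rho_0$ and $\sum_m\rho_m^{-p}$ only. Thus a bound $O(2^{-\alpha l})$ for $g-g_l$ on the polydisc implies (A1). The method needs neither the radii nor their order.

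## 4. A recovery method using nested slices

This section proves Theorem 1. The decoder extends partial multi-indices, called *prefixes*, by one block of variables at a time. To test a prefix, it freezes the other variables at $J'$ random values, called *slices*, and estimates the coefficient of the prefix on each slice.

If $J'$ is large, each slice receives few samples. If $J'$ is small, the function can make a coefficient vanish on all slices, or make it so large that it hides the others. We use all dyadic $J'$ to prevent cancellation, and we remove the large coefficients recursively.

From now on, $\lesssim$ hides absolute constants that do not depend on $\lambda_0$. We take $\lambda_0$ sufficiently large in terms of these constants.

### 4.1. General definitions

For $I\subseteq[M]$, define $U_I$, $\mu_I$, $\Lambda_I$, and $L_\nu,\omega_\nu$ for $\nu\in\Lambda_I$, as in Section 2 but with the variables in $I$ only. The set $\Lambda_\emptyset$ consists of the empty index, for which $L_\nu=\omega_\nu=1$.

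A *node* $\mathfrak n$ has a set $I$ of free variables, a number $J$ of slices, which is a power of two, and a *budget* $s>0$. Its domain is $\Omega_{\mathfrak n}:=[J]\times U_I$, with the product of the uniform measure and $\mu_I$. Let $\mathcal H_{\mathfrak n}$ be the space of functions
$$
F(i,x)=\sum_{\nu\in\Lambda_I}F_\nu(i)L_\nu(x).
$$
We give $F_\nu\in\mathbb R^J$ the root mean square norm, so that $\|F\|^2=\sum_\nu\|F_\nu\|^2$. The *support* of $F$ is $\{\nu:F_\nu\ne0\}$, and $F_S$ is the part of $F$ with indices in $S$.

Let $(x_\nu)_{\nu\in\mathcal C}$ be a finite family of vectors and let $W>0$. Discard the indices with $\omega_\nu^2>W$ and sort the others by decreasing $\|x_\nu\|/\omega_\nu$. Let $\operatorname{Top}_W(x,\mathcal C)$ be the shortest initial segment of weight at least $W$, or the whole list if there is none. Its weight is at most $2W$.

**Lemma 6.** *Let $S=\operatorname{Top}_W(x,\mathcal C)$ and $E\subseteq\mathcal C$ with $|E|_\omega\le W$. Then*
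$$
\|x_{E\setminus S}\|^2\le\frac{|E|_\omega}{W}\|x_S\|^2\qquad\text{and}\qquad\|x_E\|\le\|x_S\| .
$$

*Proof.* Both claims are clear if $E\subseteq S$. Otherwise $|S|_\omega\ge W$, because no element of $E$ was discarded. Let $\theta$ be the smallest ratio $\|x_\nu\|/\omega_\nu$ on $S$. Then $\|x_{E\setminus S}\|^2\le\theta^2|E\setminus S|_\omega$. The first claim follows from $\|x_S\|^2\ge\theta^2W$. The second follows from $\|x_{S\setminus E}\|^2\ge\theta^2|S\setminus E|_\omega\ge\theta^2|E\setminus S|_\omega$. ∎

### 4.2. Definitions of the design and the decoder

**The tree.** Draw a family $\Pi$ of $2\lambda^2$ independent uniformly random maps $\pi:[M]\to[k^2]$. The root is the node $(I,J,s)=([M],1,r)$. A node is a leaf if $s<J$. Otherwise it has one child $\mathfrak c=(\pi,t,J')$ for every
$$
\pi\in\Pi,\qquad t\in[k^2],\qquad J'\in\{J,2J,4J,\dots\}\ \text{ with }\ J'\le2\lambda^9s .
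$$
This child has $J'$ slices, and its free variables and budget are
$$
I'=I_{\pi,t}:=\{m\in I:\pi(m)\le t\},\qquad s':=s/\lambda^6 .
$$
There are at most $2\lambda$ values of $J'$, so a node has at most $Q:=4\lambda^5$ children.

For each child, draw $J'$ independent *anchors* $(i_j,\xi_j)\in[J]\times U_{I\setminus I'}$ from the product of the uniform measure and $\mu_{I\setminus I'}$. They define the map
$$
\iota:\Omega_{\mathfrak c}\to\Omega_{\mathfrak n},\qquad\iota(j,x):=\big(i_j,(x,\xi_j)\big).
$$

**The points.** At every node, including the leaves, draw a sample $X$ of $\lceil\lambda^{53}s\rceil$ independent points of $\Omega_{\mathfrak n}$. Write $\langle\cdot,\cdot\rangle_X$ for the empirical mean inner product. The design consists of the images of all these points in $U$ under the compositions of the maps $\iota$. Averaging over the anchors, one generation at a time, shows that each image has law $\mu$.

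*Data at $\mathfrak n$* assign a number to each sample point of $\mathfrak n$ and of its descendants. A function on $\Omega_{\mathfrak n}$ defines such data through the maps $\iota$. Data $b$ at $\mathfrak n$ restrict to data $b|_{\mathfrak c}$ at each child. We measure data by
$$
\|e\|_{\mathfrak n}^2:=\frac12\|e\|_X^2+\frac1{2Q}\sum_{\mathfrak c}\|e\|_{\mathfrak c}^2 , \tag{2}
$$
where the sum runs over the children. At the root, (2) has the form $\sum_iw_ie_i^2$ with $\sum_iw_i\le1$. This defines the $w_i$, which are deterministic because the shape of the tree is.

The *empirical coefficients* of data $b$ at $\mathfrak n$ are
$$
\tilde b_\nu(i):=\frac J{|X|}\sum_{x:\,(i,x)\in X}b(i,x)L_\nu(x),
$$
with sample points counted with multiplicity. The resulting $\tilde b\in\mathcal H_{\mathfrak n}$ satisfies $\langle\tilde b,F\rangle=\langle b,F\rangle_X$ for all $F\in\mathcal H_{\mathfrak n}$.

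**The decoder** $\operatorname{Dec}(\mathfrak n,b,K)$. At a leaf, return $0$. Otherwise start with $v=0$, perform the following sweep $K$ times, and return $v$.

1. Form the residual data $\varrho:=b-v$.
2. For each $\pi\in\Pi$, set $\mathcal L_{\pi,0}:=\Lambda_\emptyset$ and do the following for $t=1,\dots,k^2$.
   - Let $\mathcal C_{\pi,t}$ be the set of all $\kappa\in\Lambda_{I_{\pi,t}}$ with $\omega_\kappa^2\le r$ that extend an element of $\mathcal L_{\pi,t-1}$ by at most one nonzero entry.
   - For each child $\mathfrak c=(\pi,t,J')$, compute $v_{\mathfrak c}:=\operatorname{Dec}(\mathfrak c,\varrho|_{\mathfrak c},\lambda)$.
   - For each such child, compute on $\mathcal C_{\pi,t}$ the empirical coefficients $z$ of $\varrho|_{\mathfrak c}-v_{\mathfrak c}$ at $\mathfrak c$. Set $S_{\mathfrak c}:=\operatorname{Top}_{3\lambda^{25}s/J'}(z,\mathcal C_{\pi,t})$.
   - Let $\mathcal L_{\pi,t}$ be the union of the sets $S_{\mathfrak c}\cup\operatorname{supp}v_{\mathfrak c}$ over these children.
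3. Set $S:=\bigcup_\pi\mathcal L_{\pi,k^2}$ and $x:=v+\tilde\varrho_S$.
4. Replace $v$ by the restriction of $x$ to $\operatorname{Top}_{s/J}(x,S\cup\operatorname{supp}v)$.

The decoder of Theorem 1 is $\operatorname{Dec}$ at the root. The support of $v$ always has weight at most $2s/J$, and its elements satisfy $\omega_\nu^2\le s/J$. Summing over the dyadic values $J'\ge J$ gives
$$
|\mathcal L_{\pi,t}|_\omega\le16\lambda^{25}s/J,\qquad|S|_\omega\le32\lambda^{27}s/J . \tag{3}
$$

### 4.3. Properties of the design

We need an $\ell^1$-norm that does not increase under restriction to slices. An *atom with label $\nu$* is a function $\varphi(i)L_\nu(x)/\omega_\nu$ with $|\varphi|\le1$. Since the weights are products, its composition with $\iota$ is an atom with label $\nu|_{I'}$.

Define finite families $\mathcal D_{\mathfrak n}$ of atoms recursively. The family $\mathcal D_{\mathfrak n}$ contains all atoms with $\nu\in\Lambda_I$ and $\varphi$ one of the $J$ Walsh functions on $[J]$. If $\mathfrak n$ is not the root, it also contains the atoms of its parent composed with $\iota$. Set
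$$
\|F\|_A:=\min\Big\{\|c\|_1:\ F=\sum_{\psi\in\mathcal D_{\mathfrak n}}c_\psi\psi\Big\},\qquad\Gamma_{\mathfrak n}(F):=\|F\|+\frac{\|F\|_A}{\sqrt s}.
$$
At the root, $\|\cdot\|_A=\|\cdot\|_{1,\omega}$. Atoms are bounded by one, and a representation of $F$ splits according to the labels. Hence
$$
\|F\|\le\|F\|_A=\sum_\nu\|F_\nu L_\nu\|_A,\qquad\|F\circ\iota\|_A\le\|F\|_A . \tag{4}
$$
Expanding each $F_\nu$ in Walsh functions and applying Cauchy–Schwarz twice gives
$$
\|F\|_A\le\sqrt{J\,|\operatorname{supp}F|_\omega}\;\|F\| . \tag{5}
$$
For a child with free variables $I'$ and for $\kappa\in\Lambda_{I'}$, let $F^\kappa$ be the part of $F$ with $\nu|_{I'}=\kappa$.

The error analysis uses only the following three properties, where $c_1$ is an absolute constant.

- **(D1)** For every $\nu\in\Lambda$, some $\pi\in\Pi$ is injective on $\{m:\nu_m\ne0\}$.
- **(D2)** For every node $\mathfrak n$, each of its children, all $F\in\mathcal H_{\mathfrak n}$ and all $\kappa\in\Lambda_{I'}$,
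$$
\Big|\,\|(F\circ\iota)_\kappa\|^2-\|F^\kappa\|^2\Big|\le\frac12\|F^\kappa\|^2+c_1\lambda^4\frac{\|F^\kappa\|_A^2}{\omega_\kappa^2J'} .
$$
- **(D3)** For every node $\mathfrak n$ and all $F\in\mathcal H_{\mathfrak n}$,
$$
\Big|\,\|F\|_X^2-\|F\|^2\Big|\le\lambda^{-8}\Big(\|F\|^2+\frac{\|F\|_A^2}{\lambda^{32}s}\Big).
$$

**Lemma 7.** *Properties (D1)–(D3) hold together with probability at least $1-\varepsilon$.*

The proof is in Appendix A. We now assume (D1)–(D3), and the rest of the error analysis is deterministic.

**Lemma 8.** *Let $b=F+e$ be data at $\mathfrak n$ with $F\in\mathcal H_{\mathfrak n}$, and let $E\subseteq\Lambda_I$ satisfy $J|E|_\omega\le\lambda^{32}s$. Then*
$$
\|(\tilde b-F)_E\|\le3\lambda^{-8}\Gamma_{\mathfrak n}(F)+2\|e\|_{\mathfrak n}.
$$

*Proof.* Let $P(F)^2$ be the bracket on the right of (D3). Then $P$ is a norm with $P\le\Gamma_{\mathfrak n}$. Polarisation and scaling give
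$$
|\langle F,u\rangle_X-\langle F,u\rangle|\le2\lambda^{-8}P(F)P(u).
$$
Let $u$ be supported in $E$ with $\|u\|=1$. Then $P(u)\le\sqrt2$ by (5), and $\|u\|_X\le\sqrt2$ by (D3). Moreover, $\|e\|_X\le\sqrt2\|e\|_{\mathfrak n}$ by (2). Insert these bounds into
$$
\langle\tilde b-F,u\rangle=\langle F,u\rangle_X-\langle F,u\rangle+\langle e,u\rangle_X
$$
and take the supremum over $u$. ∎

### 4.4. Proof of the error bound

At the root, the following statement is (1).

**Theorem 9.** *Assume (D1)–(D3). Let $b=h+q+e$ be data at a node $\mathfrak n$, where $h,q\in\mathcal H_{\mathfrak n}$ and $|\operatorname{supp}h|_\omega\le s/J$. Then*
$$
\|h-\operatorname{Dec}(\mathfrak n,b,K)\|\le2^{-K}\|h\|+5\,\Gamma_{\mathfrak n}(q)+\lambda^3\|e\|_{\mathfrak n}.
$$

*Proof.* We use induction from the leaves to the root. At a leaf, $s/J<1$ forces $h=0$, so the claim holds.

At any other node, consider one sweep starting from $v$, and set
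$$
R:=h-v+q,\qquad\Gamma:=\Gamma_{\mathfrak n}(R),\qquad\Sigma:=\operatorname{supp}h\cup\operatorname{supp}v .
$$
Then $\varrho=R+e$ and $|\Sigma|_\omega\le3s/J$. By (5),
$$
\Gamma\le3\|h-v\|+\Gamma_{\mathfrak n}(q). \tag{6}
$$
Steps 1–3 show that the set $S$ misses little of $R_\Sigma$:
$$
\|R_{\Sigma\setminus S}\|^2\lesssim\lambda^{-1}\Gamma^2+\lambda^5\|e\|_{\mathfrak n}^2 . \tag{7}
$$
This is trivial if $\Gamma=0$, so we assume $\Gamma>0$ in these steps. For fixed $(\pi,t)$ and $\kappa\in\Lambda_{I_{\pi,t}}$, write $A_\kappa:=\|R^\kappa\|_A$. By (4),
$$
\sum_\kappa A_\kappa=\|R\|_A\le\sqrt s\,\Gamma . \tag{8}
$$

*Step 1: The recursive call removes the large part.* Fix a child $\mathfrak c=(\pi,t,J')$ and set
$$
\theta:=\frac{\sqrt s\,\Gamma J'}{s'},\qquad\mathcal B:=\{\kappa:\ A_\kappa>\theta\omega_\kappa^2\}.
$$
By (8), $|\mathcal B|_\omega\le s'/J'$, which is the sparsity allowed at $\mathfrak c$. Split $R\circ\iota=h'+q'$ with $h':=(R\circ\iota)_{\mathcal B}$. Summing (D2) over $\kappa\notin\mathcal B$ gives
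$$
\|q'\|^2\le\frac32\|R\|^2+\frac{c_1\lambda^4\theta}{J'}\sum_\kappa A_\kappa\le\Big(\frac32+c_1\lambda^4\frac s{s'}\Big)\Gamma^2\lesssim\lambda^{10}\Gamma^2 .
$$
By (4), we also have $\|q'\|_A\le\sqrt s\,\Gamma=\lambda^3\sqrt{s'}\,\Gamma$ and $\|h'\|\le\sqrt s\,\Gamma\le2^\lambda\Gamma$. In particular, $\Gamma_{\mathfrak c}(q')\lesssim\lambda^5\Gamma$.

The induction hypothesis applies to $\varrho|_{\mathfrak c}=h'+q'+e|_{\mathfrak c}$ with $\lambda$ sweeps and yields
$$
\|h'-v_{\mathfrak c}\|\lesssim\lambda^5\Gamma+\lambda^3\|e\|_{\mathfrak c}.
$$
The support of $h'-v_{\mathfrak c}$ has weight at most $3s'/J'$. By (5), the function $R':=R\circ\iota-v_{\mathfrak c}$ therefore satisfies
$$
\Gamma_{\mathfrak c}(R')\le3\|h'-v_{\mathfrak c}\|+\Gamma_{\mathfrak c}(q')\lesssim\lambda^5\Gamma+\lambda^3\|e\|_{\mathfrak c}. \tag{9}
$$

*Step 2: Each prefix is tested at a suitable scale.* Fix $(\pi,t)$ and consider those $\kappa\in\mathcal C_{\pi,t}$ that are restrictions of elements of $\Sigma$. Assign each of them to the smallest $J'\in\{J,2J,\dots\}$ with
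$$
J'\ge\frac{\lambda^9\sqrt s\,A_\kappa}{\Gamma\omega_\kappa^2}. \tag{10}
$$
The right side is at most $\lambda^9s$, and $J\le s$. Hence $J'\le2\lambda^9s$, so $\mathfrak c=(\pi,t,J')$ is a child. Let $\mathcal T_{\mathfrak c}$ be the set of prefixes assigned to it. We claim that
$$
|\mathcal T_{\mathfrak c}|_\omega\le3\lambda^9s/J' . \tag{11}
$$
If $J'=J$, this follows from $|\mathcal T_{\mathfrak c}|_\omega\le|\Sigma|_\omega$. If $J'>J$, then (10) fails for $J'/2$. Thus $\omega_\kappa^2<2\lambda^9\sqrt sA_\kappa/(\Gamma J')$ on $\mathcal T_{\mathfrak c}$, and (8) gives (11).

Let $E_{\mathfrak c}:=\mathcal T_{\mathfrak c}\setminus\mathcal L_{\pi,t}$ be the set of assigned prefixes that are lost. The decoder selects $S_{\mathfrak c}$ using the empirical coefficients $z$ of $R'+e|_{\mathfrak c}$. Both $S_{\mathfrak c}$ and $E_{\mathfrak c}$ have weight at most $6\lambda^{25}s/J'\le\lambda^{32}s'/J'$. By Lemma 8, the norm of $z-R'$ on either set is at most
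$$
\chi:=3\lambda^{-8}\Gamma_{\mathfrak c}(R')+2\|e\|_{\mathfrak c}.
$$
Lemma 6 and (11) give $\|z_{E_{\mathfrak c}}\|\le\lambda^{-8}\|z_{S_{\mathfrak c}}\|$. Together with (9), this yields
$$
\|R'_{E_{\mathfrak c}}\|\le\chi+\lambda^{-8}(\|R'\|+\chi)\lesssim\lambda^{-3}\Gamma+\|e\|_{\mathfrak c}.
$$
The factor $\lambda^{-8}$ has absorbed the noise amplification $\lambda^3$ of the child. This is why the losses do not multiply along the recursion.

Since $\operatorname{supp}v_{\mathfrak c}\subseteq\mathcal L_{\pi,t}$, the functions $R'$ and $R\circ\iota$ have the same coefficients on $E_{\mathfrak c}$. The lower bound in (D2) and (10) now give
$$
\begin{aligned}
\sum_{\kappa\in E_{\mathfrak c}}\|R^\kappa\|^2
&\le2\|R'_{E_{\mathfrak c}}\|^2+2c_1\lambda^4\sum_{\kappa\in E_{\mathfrak c}}\frac{A_\kappa^2}{\omega_\kappa^2J'}\\
&\lesssim\lambda^{-6}\Gamma^2+\|e\|_{\mathfrak c}^2+\frac{\Gamma}{\lambda^5\sqrt s}\sum_{\kappa\in\mathcal T_{\mathfrak c}}A_\kappa .
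\end{aligned} \tag{12}
$$

*Step 3: Every missed index has a lost prefix.* Let $\nu\in\Sigma\setminus S$. By (D1), some $\pi$ is injective on the nonzero positions of $\nu$. The empty prefix of $\nu$ lies in $\mathcal L_{\pi,0}$, whereas $\nu\notin\mathcal L_{\pi,k^2}$. Let $t$ be the first index for which $\kappa:=\nu|_{I_{\pi,t}}$ is not in $\mathcal L_{\pi,t}$.

Then $\kappa$ extends an element of $\mathcal L_{\pi,t-1}$ by at most one nonzero entry, and $\omega_\kappa^2\le\omega_\nu^2\le s/J\le r$. Hence $\kappa\in\mathcal C_{\pi,t}$, and so $\kappa\in E_{\mathfrak c}$ for the child to which it is assigned. As $\|R_\nu\|^2$ is one of the summands of $\|R^\kappa\|^2$, we get
$$
\|R_{\Sigma\setminus S}\|^2\le\sum_{\mathfrak c}\sum_{\kappa\in E_{\mathfrak c}}\|R^\kappa\|^2 .
$$

We sum (12) over the children. There are at most $4\lambda^5$ of them, and $\sum_{\mathfrak c}\|e\|_{\mathfrak c}^2\le8\lambda^5\|e\|_{\mathfrak n}^2$ by (2). For each of the at most $2\lambda^4$ pairs $(\pi,t)$, the sets $\mathcal T_{\mathfrak c}$ are disjoint. By (8), the last terms in (12) thus contribute at most $2\lambda^{-1}\Gamma^2$ in total. This proves (7).

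*Step 4: The sweep contracts the error.* Since $h-v=R-q$ is supported in $\Sigma$,
$$
x-h=-R_{\Sigma\setminus S}+q_{\Sigma\cup S}+(\tilde\varrho-R)_S .
$$
By (3), Lemma 8 applies to the last term. With (7), we obtain for an absolute constant $c_2$
$$
\|x-h\|\le\|q\|+c_2\big(\lambda^{-1/2}\Gamma+\lambda^{5/2}\|e\|_{\mathfrak n}\big).
$$
Let $v^+$ be the next iterate. The second claim of Lemma 6, with $E=\operatorname{supp}h\cap(S\cup\operatorname{supp}v)$, gives $\|x-v^+\|\le\|x-x_E\|\le\|x-h\|$. Hence $\|h-v^+\|\le2\|x-h\|$. Using (6) and $\lambda\ge(12c_2)^2$, we conclude that
$$
\|h-v^+\|\le\frac12\|h-v\|+\frac52\Gamma_{\mathfrak n}(q)+\frac12\lambda^3\|e\|_{\mathfrak n}.
$$
Iterating this inequality $K$ times from $v=0$ completes the induction. ∎

### 4.5. Proof of the sample and work bounds

The budgets of the children of a node sum to at most $Qs/\lambda^6\le s/2$. The budgets of all nodes therefore sum to at most $2r$. A node with children has $s\ge1$, so every budget is at least $\lambda^{-6}$. It follows that the tree has at most $2\lambda^6r$ nodes and depth at most $\lambda$, and that
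$$
n=\sum_{\mathfrak n}\lceil\lambda^{53}s\rceil\le4\lambda^{53}r\le\lambda^{54}r .
$$
In the same way, the subtree of a node with budget $s$ contains at most $\lambda^{54}s$ sample points.

Consider one sweep at such a node. By (3), each candidate set has at most $16\lambda^{25}N_rs$ elements. One empirical coefficient, at the node or at a child, costs $\lambda^{O(1)}s$ operations. Forming the residual data costs $\lambda^{O(1)}s^2$ operations, and sorting contributes a factor $\lambda^{O(1)}$. Each child performs $\lambda$ sweeps. The cost $T(s)$ of one sweep thus satisfies
$$
T(s)\le\lambda^{O(1)}N_rs^2+4\lambda^6\,T(s/\lambda^6),
$$
with $T=0$ at the leaves. Since $4\lambda^6/\lambda^{12}\le1/2$, induction gives $T(r)\le\lambda^{O(1)}N_rr^2$. Together with Lemma 7 and Theorem 9, this proves Theorem 1. ∎

## Appendix A. Proof of Lemma 7

We use the following result, stated for functions bounded by one. It does not require orthogonality.

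**Theorem 10** (Theorem 1.1 in [6]). *There are absolute constants $a_0,a_1,a_2>0$ with the following property. Let $\psi_1,\dots,\psi_D$ be functions on a probability space with $|\psi_j|\le1$, and write $\phi_c:=\sum_jc_j\psi_j$. Let $\sigma\ge1$, $T\subseteq\{c:\|c\|_1\le\sqrt\sigma\}$ and $\gamma\in(0,a_0)$. Let $X$ consist of*
$$
m\ge a_1\gamma^{-2}\sigma\log(\mathrm eD)\log^2(\sigma/\gamma)
$$
*independent points. Then, with probability at least $1-2\exp(-\gamma^2m/\sigma)$,*
$$
\sup_{c\in T}\big|\,\|\phi_c\|_X^2-\|\phi_c\|^2\big|\le a_2\gamma\Big(1+\sup_{c\in T}\|\phi_c\|^2\Big).
$$

Let $\eta\in(0,1/2]$. Take $T=\{c:\|c\|_1\le\sqrt\sigma,\ \|\phi_c\|\le1\}$, and let $\gamma$ be a small absolute multiple of $\eta$. By homogeneity,
$$
\big|\,\|\phi_c\|_X^2-\|\phi_c\|^2\big|\le\eta\Big(\|\phi_c\|^2+\frac{\|c\|_1^2}{\sigma}\Big)\qquad\text{for all }c\in\mathbb R^D \tag{13}
$$
with probability at least $1-\varepsilon'$, provided that
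$$
m\ge a_3\eta^{-2}\sigma\big(\log(2D)\log^2(2\sigma/\eta)+\log(2/\varepsilon')\big) \tag{14}
$$
for an absolute constant $a_3$.

We have $|\Lambda|\le(MN)^k\le2^{\lambda^2}$. Every node has $J\le2\lambda^9r$ and depth at most $\lambda$. Hence $|\mathcal D_{\mathfrak n}|\le2(\lambda+1)\lambda^9r|\Lambda|$, so $\log(2|\mathcal D_{\mathfrak n}|)\lesssim\lambda^2$. Set $\varepsilon':=\varepsilon/(8\lambda^6r)$. In both applications below, $D\le|\mathcal D_{\mathfrak n}|$ and $\log(2\sigma/\eta)\lesssim\lambda$, so the bracket in (14) is $\lesssim\lambda^4$.

*Property (D1).* A random map to $[k^2]$ fails to be injective on a given set of at most $k$ variables with probability at most $\binom k2k^{-2}<1/2$. Thus (D1) fails with probability at most $|\Lambda|2^{-2\lambda^2}\le\varepsilon/2$.

*Property (D2).* Fix a node and one of its children. Condition on $\Pi$ and on the anchors of the node and its ancestors. This fixes $\mathcal D_{\mathfrak n}$, while the anchors of the child remain independent. Write each label as $\nu=(\kappa,\zeta)$ according to the splitting $I=I'\cup(I\setminus I')$. Each atom factors as
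$$
\frac{L_\kappa(x)}{\omega_\kappa}\,\psi(i,\xi),\qquad\psi(i,\xi):=\varphi(i)\frac{L_\zeta(\xi)}{\omega_\zeta},\qquad|\psi|\le1 .
$$
We use these functions $\psi$ in Theorem 10. An optimal representation of $F^\kappa$ gives $F^\kappa=L_\kappa\phi_c$ with $\|c\|_1\le\|F^\kappa\|_A/\omega_\kappa$. Moreover,
$$
\|\phi_c\|=\|F^\kappa\|,\qquad(F\circ\iota)_\kappa(j)=\phi_c(i_j,\xi_j).
$$
Set $\sigma:=J'/(c_1\lambda^4)$. If $\sigma<1$, then (D2) holds because both squared norms on its left side lie in $[0,\|c\|_1^2]$. If $\sigma\ge1$, then (14) holds with $m=J'$ and $\eta=1/2$ once the absolute constant $c_1$ is large enough. In this case (13) gives (D2) for all $F$ and $\kappa$, with probability at least $1-\varepsilon'$.

*Property (D3).* Condition on $\Pi$ and on all anchors. Apply (13) to $\mathcal D_{\mathfrak n}$ with $\eta=\lambda^{-8}$ and $\sigma=\lambda^{32}s\ge1$. The right side of (14) is $\lesssim\lambda^{52}s$, and the sample has at least $\lambda^{53}s$ points. Thus (D3) holds at this node with probability at least $1-\varepsilon'$.

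There are at most $2\lambda^6r$ nodes. Each accounts for at most one event in (D2), as a child, and one event in (D3). The total failure probability is at most $\varepsilon/2+4\lambda^6r\varepsilon'=\varepsilon$. ∎
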